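\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cone}{\mathscr{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\MTW}{\mathfrak{S}}
\newcommand{\mscal}{\overline{\operatorname{scal}}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title[A curvature gap for the MTW condition on cones]{A curvature gap for the Ma--Trudinger--Wang condition on cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
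Gallou\"et, Ghezzi and Vialard proved that the Wasserstein--Fisher--Rao cost on a manifold $M$ satisfies the weak Ma--Trudinger--Wang (MTW) condition whenever the cone over $M$ does. We ask which closed manifolds have such a cone, and find a threshold at sectional curvature $4$. If the curvature is at most $4$, they are exactly the manifolds covered by a sphere of curvature $1$ or $4$, or by a complex, quaternionic or octonionic projective space with curvature in $[1,4]$. On the other hand, every metric close to one of constant curvature greater than $4$ is an example. The classification comes from a sharp inequality that needs no upper curvature bound. In particular, unless the curvature is identically $1$, the mean scalar curvature in dimension $n$ is at least $n(n+2)$, and equality characterizes complex projective space up to covering. Finally, we show that the condition on the cone transfers to $M$ the MTW property of every increasing radial cost on the unit sphere, and that the converse of the theorem of Gallou\"et, Ghezzi and Vialard is false.
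\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Unbalanced optimal transport compares measures of different masses by combining displacement with growth. Its basic example is the Wasserstein--Fisher--Rao (WFR), or Hellinger--Kantorovich, distance \cite{CPSV,KMV,LMS}. On a Riemannian manifold $(M,g)$ it has two static descriptions. One uses the cost $c=-\log\cos^2(d\wedge\frac\pi2)$ on $M$, and the other uses the squared distance on the cone $\cone(M)$, whose radial variable records mass.

The regularity of optimal maps depends on the sign of the tensor introduced by Ma, Trudinger and Wang \cite{MTW,Loeper,KM1}. For the squared distance on a closed manifold, the weak MTW condition has strong consequences; see the recent preprint \cite{OAI} on the convexity of injectivity domains. It is harder to decide which metrics satisfy it. Nonnegative sectional curvature is necessary \cite{Loeper}, and positive curvature is not sufficient, as Kim showed using smoothed shallow cones \cite{Kim}. Further necessary conditions appear in \cite{Lee,FRVsurf}. The known examples include round spheres \cite{LoeperSphere}, their products and submersion quotients \cite{KM2}, compact symmetric spaces of rank one \cite{DR}, and nearly round spheres \cite{FRV,DG,GY}. Other functions of the distance were studied on space forms in \cite{LeeLi}.

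Gallou\"et, Ghezzi and Vialard \cite[Section 4]{GGV} connected the two descriptions of WFR: if the weak MTW condition holds on $\cone(M)$, then it holds for $c$ on $M$. L\'eger, Todeschi and Vialard \cite{LTV} later showed that a synthetic form of nonnegative cross-curvature passes from the cone to the space of measures. Both results rest on a hypothesis about the cone whose range has not, to our knowledge, been examined. This is our question:
\begin{center}
\emph{Which closed manifolds have a cone satisfying the weak MTW condition?}
\end{center}
We call them \emph{cone-regular}. Loeper's necessary condition on the cone says that $M$ has sectional curvature at least $1$, and one might expect any sufficiently pinched metric of curvature greater than $1$ to qualify. In fact there is a gap between $1$ and $4$.

\textbf{Contributions and structure of the article.}
In Section~\ref{SecCone} we reduce cone-regularity to the convexity of a matrix-valued function and derive from it a second-order differential inequality for the curvature along geodesics. Section~\ref{SecRigid} contains the main result, Theorem~\ref{ThGap}. If $M^n$ is cone-regular and $k$ is the largest number of eigenvalues different from $1$ of a Jacobi operator of $M$, then the mean scalar curvature satisfies
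\[
\mscal\ \geq\ n(n-1+3k).
\]
Equality holds exactly for five families of rank one symmetric spaces and their quotients. This classifies the cone-regular manifolds of curvature at most $4$, and identifies $n(n+2)$, the value for complex projective space, as the sharp lower bound for $\mscal$ when the cone is not flat. In Section~\ref{SecFlex} we prove that rigidity stops at $4$: each metric of constant curvature greater than $4$ has a $C^4$-neighborhood of cone-regular metrics (Theorem~\ref{ThOpen}). In Section~\ref{SecRadial} we extend the theorem of \cite{GGV} from $c$ to all increasing radial costs that satisfy the weak MTW condition on the sphere (Theorem~\ref{ThCompare}). We then list the cone-regular locally symmetric spaces and disprove the converse of the theorem of \cite{GGV}.

\section{The Ma--Trudinger--Wang tensor on the cone}\label{SecCone}

\subsection{From the weak MTW condition to convexity}

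Throughout, $(M,g)$ is a smooth, closed, connected Riemannian manifold of dimension $n\geq2$, with distance $d$. We identify symmetric endomorphisms with quadratic forms. The cone is $\cone(M)=M\times(0,\infty)$ with the metric $r^2g+\ud r^2$; other parameters in the WFR metric amount to rescaling $g$. As in \cite[Section 4]{GGV}, the cost on the cone is
\[
d^2_{\cone}((x,r),(y,\rho))=r^2+\rho^2-2r\rho\cos\big(d(x,y)\wedge\tfrac\pi2\big).
\]
We call $(x,y)$ a \emph{smooth pair} if $d(x,y)<\pi/2$ and $y$ is not in the cut locus of $x$.

\begin{definition}
Let $j$ be a cost on a Riemannian manifold that is smooth near $(x,y)$, with $\nabla^2_{xy}j$ invertible. Then $q=-\nabla_xj(x,\cdot)$ is a coordinate near $y$. Let $H_j(q)$ be $-\nabla_x^2j(x,\cdot)$ written in this coordinate. The \emph{MTW tensor} is, up to a positive normalization,
\[
\MTW_j(\xi,\eta)=\frac{\ud^2}{\ud\tau^2}\Big|_{\tau=0}\la H_j(q+\tau\eta)\xi,\xi\ra ,
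\]
for tangent vectors $\xi,\eta$ at $x$. The \emph{weak} (resp.\ \emph{strong}) \emph{MTW condition} is $\MTW_j\geq0$ (resp.\ $\MTW_j>0$) on pairs of nonzero orthogonal vectors. The cost has \emph{nonnegative} (resp.\ \emph{nonpositive}) \emph{cross-curvature} if $\MTW_j\geq0$ (resp.\ $\MTW_j\leq0$) on all pairs.
\end{definition}

These conditions are unchanged when $j$ is multiplied by a positive constant.

\begin{definition}
The manifold $M$ is \emph{cone-regular} if $d^2_\cone$ satisfies the weak MTW condition at all points $((x,r),(y,\rho))$ such that $(x,y)$ is a smooth pair.
\end{definition}

\begin{remark}
In the Riemannian distance of the cone, the truncation is at $\pi$. Sections~\ref{SecRigid} and~\ref{SecFlex} hold with either convention. Our obstructions use only pairs near the diagonal of $M\times M$, and our examples have either diameter at most $\pi/2$ or a flat cone.
\end{remark}

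Fix $x\in M$. For a smooth pair write $y=\exp_x(se)$, with $|e|=1$ and $s=d(x,y)$, and set
\[
t=\tan s,\qquad p=te=\frac{\nabla_x\cos d(x,y)}{\cos d(x,y)} .
\]
Then $p$ is a smooth coordinate for $y$. It ranges over an open set $\Omega_x\subset T_xM$, star-shaped about $0$. Define the smooth functions
\begin{equation}\label{EqDefA}
A(p)=\Id+\frac{\nabla_x^2\cos d(x,y)}{\cos d(x,y)},\qquad
\Pi(\sigma,q)=\sigma A(q/\sigma)\quad(\sigma>0,\ q/\sigma\in\Omega_x).
\end{equation}
We say that such a matrix-valued function is \emph{locally convex} if its quadratic form, evaluated on any fixed vector, has nonnegative Hessian.

\begin{lemma}\label{LemConvex}
The manifold $M$ is cone-regular if and only if $A$ is locally convex on $\Omega_x$ for every $x$. In that case $\Pi$ is locally convex and $d^2_\cone$ has nonnegative cross-curvature above smooth pairs. Likewise, $d^2_\cone$ has nonpositive cross-curvature above smooth pairs if and only if $-A$ is locally convex for every $x$.
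\end{lemma}

\begin{proof}
By dilation it suffices to work at $(x,1)$. For $j=\frac12d^2_\cone$ we have $-\nabla j=(q,\sigma-1)$, where $\sigma=\rho\cos d(x,y)$ and $q=\sigma p$. On the cone, the Hessian of $r^2/2$ is the metric. For a function $\phi$ on $M$, the Hessian of $r\phi$ at $r=1$ is $(\nabla^2\phi+\phi g)\oplus0$. Hence, for $(\xi,a)\in T_xM\times\R$,
\[
\la H_j(\xi,a),(\xi,a)\ra=-|\xi|^2-a^2+\la\Pi(\sigma,q)\xi,\xi\ra .
\]
The second derivative of this expression in the direction $(\dot q,\dot\sigma)$ is
\begin{equation}\label{EqPersp}
\sigma^{-1}\la D^2A(p)[\eta,\eta]\xi,\xi\ra,\qquad \eta=\dot q-\dot\sigma p .
\end{equation}
Every pair $(\xi,\eta)$ arises from orthogonal vectors on the cone: take $\dot\sigma=1$, $\dot q=\eta+p$ and $a=-\la\dot q,\xi\ra$. All the assertions follow from \eqref{EqPersp}.
\end{proof}

\begin{remark}
For the WFR cost we have $-\nabla_x(c/2)=p$ and $H_{c/2}(p)=A(p)-\Id-p\otimes p$, so that
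\begin{equation}\label{EqWFR}
\MTW_{c/2}(\xi,\eta)=\la D^2A(p)[\eta,\eta]\xi,\xi\ra-2\la\xi,\eta\ra^2 .
\end{equation}
This recovers the theorem of \cite{GGV}. The weak MTW condition for $c$ tests $D^2A$ only when $\xi\perp\eta$, whereas the cone tests all directions.
\end{remark}

\subsection{A differential inequality for the curvature}

For $e$ in the unit tangent bundle $SM$, let $R_e=R(\cdot,e)e$ be the Jacobi operator on $e^\perp$, and set
\[
K_e=R_e-\Id .
\]
Along a unit speed geodesic we use a parallel frame and write $R(s)$ and $K(s)$. Let $J_0,J_1$ be the matrix solutions of $J''+RJ=0$ with $(J_0,J_0')(0)=(\Id,0)$ and $(J_1,J_1')(0)=(0,\Id)$. On $e^\perp$, the Hessian of $d(\cdot,y)$ at $x$ is $S=J_1(s)^{-1}J_0(s)$. Indeed, it sends $\xi$ to minus the initial derivative of the Jacobi field equal to $\xi$ at $0$ and vanishing at $s$. Thus \eqref{EqDefA} reads
\begin{equation}\label{EqAS}
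A(p)p=0,\qquad A(te)|_{e^\perp}=t\,(\cot s\,\Id-S).
\end{equation}

The conditions in \cite{Lee} also come from expanding the MTW tensor near the diagonal. Here the useful directions are those in which $\xi$, $\eta$ and $p$ are almost collinear.

\begin{proposition}\label{PropODE}
Suppose that $M$ is cone-regular. Along every unit speed geodesic, $K\geq0$ and
\begin{equation}\label{EqODE}
\la(3K''+4K^2-12K)\xi,\xi\ra+30\la K'\xi,\zeta\ra+60\la K\zeta,\zeta\ra\geq0
\end{equation}
for all normal vectors $\xi,\zeta$. If instead $-A$ is locally convex for every $x$, both inequalities are reversed.
\end{proposition}

\begin{proof}
It suffices to argue at $s=0$. With coefficients evaluated there, the Jacobi equation gives
\begin{align*}
J_0(s)&=\Id-\tfrac{s^2}{2}R-\tfrac{s^3}{6}R'+\tfrac{s^4}{24}(R^2-R'')+O(s^5),\\
s^{-1}J_1(s)&=\Id-\tfrac{s^2}{6}R-\tfrac{s^3}{12}R'+\tfrac{s^4}{120}(R^2-3R'')+O(s^5).
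\end{align*}
Consequently
\[
S=\tfrac1s\Id-\tfrac s3R-\tfrac{s^2}{12}R'-s^3\big(\tfrac1{60}R''+\tfrac1{45}R^2\big)+O(s^4).
\]
We substitute in \eqref{EqAS}, using $\cot s=\frac1s-\frac s3-\frac{s^3}{45}+O(s^5)$ and $s=t-\frac{t^3}3+O(t^5)$. The function $Q(t)=t^{-2}A(te)|_{e^\perp}$ extends smoothly across $t=0$, with
\begin{equation}\label{EqQ}
Q(t)=\frac K3+\frac{t}{12}K'+t^2\Big(\frac{K''}{60}+\frac{K^2-3K}{45}\Big)+O(t^3).
\end{equation}

By Lemma~\ref{LemConvex}, $F(p)=\la A(p)e,e\ra$ is convex on a ball around $0$. For $\xi\perp e$, the identity $A(p)p=0$ gives
\[
t^2F(te+\varepsilon\xi)=\varepsilon^2\la A(te+\varepsilon\xi)\xi,\xi\ra .
\]
Hence $F$ and $DF$ vanish at $te$, and $\frac12D^2F(te)[\xi,\xi]=\la Q(t)\xi,\xi\ra$. This holds for $t\neq0$, and at $t=0$ by continuity. Therefore
\[
\la Q(t)\xi,\xi\ra=\lim_{\varepsilon\to0}\varepsilon^{-2}F(te+\varepsilon\xi)
\]
is jointly convex in $(t,\xi)$, for $t$ near $0$ and $\xi\in e^\perp$. Convexity in $\xi$ at $t=0$ gives $K\geq0$. Convexity along $t\mapsto(t,\xi+t\zeta)$ gives
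\[
\la Q''(0)\xi,\xi\ra+4\la Q'(0)\xi,\zeta\ra+2\la Q(0)\zeta,\zeta\ra\geq0 .
\]
Multiplying by $90$ and using \eqref{EqQ}, we obtain \eqref{EqODE}. For the last assertion, replace $F$ by $-F$.
\end{proof}

A first consequence is that the curvature of a parallel plane containing the velocity cannot leave the value $1$. We set $\Lambda=\max_{e\in SM}\|K_e\|$.

\begin{lemma}\label{LemKernel}
If $M$ is cone-regular, the kernel of $K$ is parallel along every geodesic.
\end{lemma}

\begin{proof}
Let $\xi$ be a parallel normal field and $\kappa=\la K\xi,\xi\ra$. Since $0\leq K\leq\Lambda$, we have $|K\xi|^2\leq\Lambda\kappa$. On an interval where $\kappa>0$, take $\zeta=-\frac{\kappa'}{4\kappa}\xi$ in \eqref{EqODE}. This gives
\[
3\kappa''-\frac{15}{4}\frac{\kappa'^2}{\kappa}\geq12\kappa-4|K\xi|^2\geq-4\Lambda\kappa ,
\]
that is, $z''\leq\frac\Lambda3z$ for $z=\kappa^{-1/4}$. By comparison with the corresponding linear equation, $z$ is bounded above on bounded intervals. So $\kappa$ cannot tend to $0$ at a finite endpoint. Thus $\kappa$ vanishes either everywhere or nowhere, and the same is true of $K\xi$.
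\end{proof}

\section{Rigidity up to curvature four}\label{SecRigid}

\subsection{The model spaces}

A simply connected symmetric space of positive curvature is a round sphere or a projective space over $\mathbb C$, $\mathbb H$ or $\mathbb O$. In the projective case, the Jacobi operators have two eigenvalues $m^2$ and $4m^2$, the larger one with multiplicity $1$, $3$ or $7$ respectively \cite[Chapter 3]{Besse}.

\begin{definition}
The \emph{models} are those of these spaces whose Jacobi operators have all their eigenvalues in $\{1,4\}$. With $S^n(a)$ the sphere of radius $a$, and $l\geq2$, they are the following.
\[
\begin{array}{c|ccccc}
\text{model}&S^n(1)&\mathbb CP^l&\mathbb HP^l&\mathbb OP^2&S^n(1/2)\\ \hline
\text{sectional curvature}&1&[1,4]&[1,4]&[1,4]&4\\
\operatorname{rank}K_e&0&1&3&7&n-1
\end{array}
\]
We also write $\mathbb CP^1=S^2(1/2)$.
\end{definition}

\begin{proposition}\label{PropModels}
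If the universal cover of $M$ is a model, then $M$ is cone-regular.
\end{proposition}

\begin{proof}
The operator $R(s)$ is constant. Hence $S$ equals $\cot s$ on the kernel of $K_e$, and $2\cot2s=\cot s-\tan s$ on its range, where $K_e=3\Id$. By \eqref{EqAS}, $A(te)=\frac13t^2K_e$ on $e^\perp$, so
\[
\la A(p)\xi,\xi\ra=\tfrac13\big(\la R(\xi,p)p,\xi\ra-|p\wedge\xi|^2\big).
\]
This is a nonnegative quadratic form in $p$, and Lemma~\ref{LemConvex} applies.
\end{proof}

The cones over $\mathbb CP^l$ and $\mathbb HP^l$ are quotients of punctured Euclidean spaces, so these two cases also fall under the submersion principle of Kim and McCann \cite{KM2}.

\subsection{A sharp lower bound for the mean scalar curvature}

Let $\mscal$ be the average of the scalar curvature with respect to the Riemannian volume.

\begin{theorem}[Curvature gap]\label{ThGap}
Let $M$ be cone-regular and let $k=\max_{e\in SM}\operatorname{rank}(R_e-\Id)$. Then the sectional curvature of $M$ is at least $1$, and
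\begin{equation}\label{EqGap}
\mscal\geq n(n-1+3k).
\end{equation}
Equality holds if and only if the universal cover of $M$ is a model.
\end{theorem}

The integer $k$ can be read off at a single unit vector. Thus one eigenvalue that exceeds $1$ at one point, by however little, raises the average of the scalar curvature by at least $3n$. The proof integrates a Riccati inequality against the Liouville measure, a method that goes back to Hopf and Green \cite{Hopf,Green}. In our case the unknown is the logarithmic derivative of the product of the nonzero eigenvalues of $K$.

\begin{proof}
The bound on the sectional curvature is the inequality $K\geq0$ of Proposition~\ref{PropODE}. If $k=0$, the curvature is identically $1$ and there is nothing more to prove. Assume $k\geq1$. Let $\nu$ be the Liouville probability measure on $SM$, which is invariant under the geodesic flow $\Phi_s$.

\smallskip
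\textbf{Step 1: the rank equals $k$ almost everywhere.}
The set $U=\{e\in SM:\operatorname{rank}K_e=k\}$ is open and nonempty. It is invariant under $\Phi_s$ by Lemma~\ref{LemKernel}. On each $T_xM$, the endomorphism $R(\cdot,v)v-|v|^2\Id+v\otimes v$ is polynomial in $v$ and has the rank of $K_{v/|v|}$. Considering its minors, we see that $U\cap S_xM$ is either empty or of full measure in $S_xM$.

Choose $x$ for which it has full measure. The map $\exp_x$ is onto and sends null sets to null sets. So almost every $y\in M$ lies on a geodesic with initial vector in $U\cap S_xM$. For such $y$ the set $U\cap S_yM$ is nonempty by invariance, hence of full measure. Fubini's theorem gives $\nu(U)=1$.

\smallskip
\textbf{Step 2: a Riccati inequality.}
Along a geodesic in $U$, the range of $K$ is a parallel subspace of dimension $k$. We restrict $K$ to this subspace, where it is positive definite. Taking $\zeta=-\frac14K^{-1}K'\xi$ in \eqref{EqODE} yields
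\begin{equation}\label{EqMatrix}
3K''-\tfrac{15}{4}K'K^{-1}K'+4K^2-12K\geq0 .
\end{equation}
Define smooth functions on $U$ by
\[
u=\tr(K^{-1}K'),\qquad N=\tr(K^{-1}K'K^{-1}K').
\]
They are the trace and the squared Hilbert--Schmidt norm of the symmetric matrix $K^{-1/2}K'K^{-1/2}$. Hence $N\geq u^2/k$, and $N=0$ only if $K'=0$. Along the flow, $u'=\tr(K^{-1}K'')-N$. We multiply \eqref{EqMatrix} by $K^{-1/2}$ on both sides and take the trace:
\begin{equation}\label{EqRiccati}
3u'+4(\tr K-3k)\geq\tfrac34N .
\end{equation}
In particular $u'\geq(u^2-b^2)/(4k)$, where $b=4k\sqrt{\Lambda/3}$. If $u>b$ at some point, then $u$ blows up in finite positive time. If $u<-b$, it blows up in finite negative time. Since $u$ is defined along the entire geodesic, $|u|\leq b$ on $U$.

\smallskip
\textbf{Step 3: integration.}
Integrate \eqref{EqRiccati} along the flow for $s\in[0,1]$, and then over $U$. Since $u$ is bounded and $\nu$ is invariant, $\int_U(u\circ\Phi_1-u)\,\ud\nu=0$. Moreover $\tr K_e=\operatorname{Ric}(e,e)-(n-1)$. Using Step 1, we get
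\begin{equation}\label{EqDeficit}
\frac{\mscal}{n}-(n-1)-3k=\int_U(\tr K-3k)\,\ud\nu\geq\frac3{16}\int_UN\,\ud\nu\geq0 .
\end{equation}
This proves \eqref{EqGap}.

\smallskip
\textbf{Step 4: the equality case.}
If equality holds, then $K'=0$ on $U$ by \eqref{EqDeficit}, and on all of $SM$ by density. So $(\nabla_eR)(\cdot,e)e=0$ for every $e$, which implies $\nabla R=0$ \cite[Proposition 2.35]{Besse}. The universal cover is therefore a symmetric space of positive curvature. Inequality \eqref{EqMatrix} reduces to $K^2\geq3K$, so the $k$ nonzero eigenvalues of $K$ are at least $3$. Their sum has mean $3k$, so they all equal $3$, and the universal cover is a model. Conversely, $\tr K=3k$ on every model.
\end{proof}

\begin{corollary}\label{CorGap}
Let $M$ be cone-regular.
\begin{itemize}
\item[(i)] Either the sectional curvature is identically $1$, or $\mscal\geq n(n+2)$. The equality $\mscal=n(n+2)$ holds if and only if the universal cover is the model $\mathbb CP^{n/2}$.
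\item[(ii)] If the sectional curvature is at most $4$, the universal cover is a model. If it is everywhere less than $4$, it is identically $1$.
\item[(iii)] If $\mscal<4n(n-1)$, then every tangent vector lies in a plane of curvature $1$, and every unit speed geodesic is $2\pi$-periodic.
\item[(iv)] If $n=2$, then either the curvature is identically $1$ or the area is at most $\pi\chi(M)/2$. This area is attained only in constant curvature $4$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) follows from \eqref{EqGap} with $k\geq1$ and the list of models. Part (iv) follows from (i) by the Gauss--Bonnet theorem. In (ii) we have $\tr K\leq3k$ everywhere, which forces equality in \eqref{EqGap}.

In (iii), \eqref{EqGap} gives $k\leq n-2$. So for each $e\in S_xM$ there is a unit vector $\xi\perp e$ with $K_e\xi=0$. Set $e_\theta=\cos\theta\,e+\sin\theta\,\xi$ and $\xi_\theta=\partial_\theta e_\theta$. These vectors span a plane of curvature $1$, and $K_{e_\theta}\geq0$, so $K_{e_\theta}\xi_\theta=0$. By Lemma~\ref{LemKernel}, the Jacobi field $\partial_\theta\exp_x(se_\theta)$ is $\sin s$ times a parallel field. It vanishes at $s=\pi$, whence $\exp_x(\pi e)=\exp_x(-\pi e)$. Applying this to every velocity vector of a geodesic $\gamma$ gives $\gamma(s+\pi)=\gamma(s-\pi)$ for all $s$.
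\end{proof}

The last theorem of \cite[Section 4]{GGV} assumes that the cone has nonpositive cross-curvature. The closed manifolds with this property can also be determined.

\begin{proposition}
The cost $d^2_\cone$ has nonpositive cross-curvature above all smooth pairs if and only if $M$ has constant curvature $1$.
\end{proposition}

\begin{proof}
In constant curvature $1$ we have $A=0$. Conversely, Lemma~\ref{LemConvex} and Proposition~\ref{PropODE} give $K\leq0$ and the reverse of \eqref{EqODE}. Take $\zeta=0$ and $\xi$ parallel. Then $\kappa=-\la K\xi,\xi\ra\geq0$ satisfies $\kappa''\geq4\kappa$ on $\R$. Being convex and bounded, $\kappa$ is constant, and hence zero.
\end{proof}

\section{Flexibility above curvature four}\label{SecFlex}

The next result shows that Corollary~\ref{CorGap}(ii) fails if $4$ is replaced by any larger number, and that it fails on an open set of metrics.

\begin{theorem}\label{ThOpen}
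Let $g_0$ be a metric of constant sectional curvature $m^2$ on $M$, where $m>2$. Then every smooth metric sufficiently close to $g_0$ in the $C^4$ topology is cone-regular.
\end{theorem}

By \eqref{EqWFR}, the WFR cost satisfies the weak MTW condition for all these metrics. They include the round spheres of radius less than $1/2$, for which this is left open in \cite[Section 2.3]{GGV}.

A direct continuity argument is not available, because $D^2A$ has zeros and $A$ blows up at conjugate points. For the squared distance on $M$, such difficulties were overcome in \cite{FRV,DG,GY}. We handle both by writing
\begin{equation}\label{EqRep}
\la A(p)\xi,\xi\ra=\la P(p)^{-1}(p\wedge\xi),p\wedge\xi\ra ,
\end{equation}
where $P(p)$ is a symmetric endomorphism of $\Lambda^2T_xM$ that stays smooth across the conjugate locus. Wherever $P$ is positive definite, \eqref{EqRep} gives
\begin{equation}\label{EqMax}
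\la A(p)\xi,\xi\ra=\max_{\omega\in\Lambda^2T_xM}\big\{2\la p\wedge\xi,\omega\ra-\la P(p)\omega,\omega\ra\big\}.
\end{equation}
So concavity of $P$ implies local convexity of $A$.

For $g_0$ we have $S=m\cot(ms)\Id$, and \eqref{EqRep} holds with $P(p)=w_m(|p|)\Id$, where
\begin{equation}\label{Eqw}
w_m(t)=\frac{t}{\cot s-m\cot ms}=\frac{t\sin ms}{\cot s\,\sin ms-m\cos ms},\qquad s=\arctan t .
\end{equation}
Set $T=\tan(\pi/m)$. The last denominator in \eqref{Eqw} is positive for $0<s\leq\pi/m$, since $\theta\cot\theta$ decreases on $(0,\pi)$. Together with \eqref{EqQ}, this shows that $w_m$ extends to a smooth even function near $[-T,T]$. It is positive on $(-T,T)$ and vanishes at $T$.

\begin{lemma}\label{LemW}
If $m>2$, then $w_m''<0$ on $[0,T]$.
\end{lemma}

\begin{proof}
Write $w=w_m$ and $\mu=m^2-1>3$. By \eqref{EqQ}, $1/w=\frac\mu3+\frac{\mu(\mu-3)}{45}t^2+O(t^3)$. Thus $w(0)=3/\mu$, $w'(0)=0$ and $w''(0)<0$. The function $\psi=\cot s-m\cot ms$ satisfies $\ud\psi/\ud s=\mu-2\psi\cot s+\psi^2$. As $\psi=t/w$, this becomes
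\[
(1+t^2)(w-tw')=\mu w^2-2w+t^2 .
\]
Differentiating and dividing by $t$, we find
\begin{equation}\label{Eqw2}
(1+t^2)w''=2(w-tw')-2-2(\mu w-1)\frac{w'}{t}.
\end{equation}
Suppose that $w''$ has a first zero $t_0\in(0,T]$. Then $w'''(t_0)\geq0$. On the other hand, differentiating \eqref{Eqw2} at $t=t_0$ gives
\[
(1+t^2)w'''=\frac{2w'}{t^2}\big(\mu(w-tw')-1\big).
\]
Since $w$ is strictly concave on $[0,t_0]$, we have $w'(t_0)<0$ and $w(t_0)-t_0w'(t_0)\geq w(0)=3/\mu$. So $w'''(t_0)<0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThOpen}]
Write $w=w_m$. Fix $T'>T$ such that the last denominator in \eqref{Eqw} is positive for $0<t\leq T'$ and $w''<0$ on $[0,T']$. Then $w(T')<0$. The Hessian of $p\mapsto w(|p|)$ has eigenvalues $w''(t)$ and $w'(t)/t$, so it is negative definite on the closed ball $\{|p|\leq T'\}$.

Let $g$ be near $g_0$, and fix $x\in M$. For $v\in T_xM$ with $|v|\leq\pi/2$, let $\mathcal R(v)$ be the curvature operator of $g$ at $\exp_xv$, carried to $\Lambda^2T_xM$ by radial parallel transport. Below, \emph{close} means that the difference tends to zero in $C^2$, uniformly in $x$, as $g\to g_0$ in $C^4$. By continuous dependence for the geodesic and parallel transport equations, $\mathcal R$ is close to $m^2\Id$. We shall construct $P$ close to $w(|p|)\Id$ on $\{|p|\leq T'\}$.

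\smallskip
\textbf{Step 1: away from the origin.}
For $p=te$ with $T/3\leq t\leq T'$, and $s=\arctan t$, define on $e^\perp$
\[
W(p)=t\,\big(\cot s\,J_1(s)-J_0(s)\big)^{-1}J_1(s).
\]
For $g_0$ the matrix being inverted is a positive multiple of the identity, and $W=w(t)\Id$. So $W$ is well defined for $g$, and close to $w(t)\Id$. Where $J_1(s)$ is invertible,
\[
t^2W^{-1}=t\big(\cot s\,\Id-J_1^{-1}J_0\big).
\]
The matrix $J_1^{-1}J_0$ is symmetric. As conjugate times are isolated, $W$ is symmetric everywhere.

Along each ray, $W$ is positive definite at $t=T/3$, negative definite at $t=T'$, and singular exactly at conjugate points. There are no conjugate points for $t\leq2T/3$ when $g$ is near $g_0$. Hence $\Omega_x\subset\{|p|<T'\}$, and $W>0$ on the part of $\Omega_x$ where it is defined. Decompose $\Lambda^2T_xM=(e\wedge e^\perp)\oplus\Lambda^2e^\perp$, and set
\[
P_1(p)(e\wedge\xi)=e\wedge W(p)\xi\quad(\xi\perp e),\qquad
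P_1(p)|_{\Lambda^2e^\perp}=\frac{\tr W(p)}{n-1}\Id .
\]
Then $P_1$ is close to $w(|p|)\Id$ on $\{T/3\leq|p|\leq T'\}$. At the points of $\Omega_x$ in this annulus, it is positive definite and satisfies \eqref{EqRep}, by \eqref{EqAS}.

\smallskip
\textbf{Step 2: near the origin.}
Let $|p|\leq2T/3$ and $v=se$, which is a smooth function of $p$. Let $Y(\tau)\in\operatorname{End}(T_xM)$ solve the Jacobi equation along $\tau\mapsto\exp_x(\tau v)$, with $Y(0)=\Id$ and $Y(1)=0$. The coefficient of this equation is the form $\la\mathcal R(\tau v)(v\wedge\cdot),v\wedge\cdot\ra$. Therefore $Y$ is smooth in $p$, also at $p=0$, and close to its counterpart for $g_0$. Since $Y(\tau)p=(1-\tau)p$, the endomorphism of $\Lambda^2T_xM$ defined by
\[
\widehat Y(\alpha\wedge\beta)=Y\alpha\wedge\beta+\alpha\wedge Y\beta-(1-\tau)\,\alpha\wedge\beta
\]
satisfies $\widehat Y(p\wedge\xi)=p\wedge Y\xi$.

For $\xi\perp e$, the function $h(\tau)=\la Y(\tau)\xi,\xi\ra$ satisfies
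\[
h''+s^2h=-s^2\la K(\tau s)Y\xi,\xi\ra,\qquad h(0)=|\xi|^2,\quad h'(0)=-s\la S\xi,\xi\ra,\quad h(1)=0 .
\]
Multiply by $\phi(\tau)=\sin((1-\tau)s)/\sin s$ and integrate by parts twice. This gives
\[
\la(\cot s\,\Id-S)\xi,\xi\ra=s\int_0^1\phi(\tau)\la K(\tau s)Y(\tau)\xi,\xi\ra\,\ud\tau .
\]
Let $B_g(p)$ be the symmetric part of
\[
\frac{s}{\tan s}\int_0^1\phi(\tau)\,\big(\mathcal R(\tau v)-\Id\big)\widehat Y(\tau)\,\ud\tau .
\]
By \eqref{EqAS}, $\la A(p)\xi,\xi\ra=\la B_g(p)(p\wedge\xi),p\wedge\xi\ra$ when $p\in\Omega_x$. This holds for all $\xi$, because both sides depend only on the component orthogonal to $p$. The scalar factors are smooth even functions of $s$, so $B_g$ is close to $B_{g_0}$, the two being read in orthonormal frames. The same computation for $g_0$ shows that $B_{g_0}(p)$ and $w(|p|)^{-1}\Id$ define the same quadratic form on the bivectors $p\wedge\xi$. Hence
\[
B=B_g-B_{g_0}+w(|p|)^{-1}\Id
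\]
is close to $w(|p|)^{-1}\Id$, and it still represents $A$ on these bivectors.

\smallskip
\textbf{Step 3: gluing.}
Fix a smooth radial function $\theta$ with values in $[0,1]$, equal to $1$ for $|p|\leq2T/5$ and to $0$ for $|p|\geq3T/5$. Set
\[
P=\big(\theta B+(1-\theta)P_1^{-1}\big)^{-1}\ \text{ for }|p|\leq\tfrac{2T}3,\qquad P=P_1\ \text{ for }\tfrac{3T}5\leq|p|\leq T' .
\]
The definitions agree on the overlap. On $\Omega_x$, the matrix $P$ is positive definite and satisfies \eqref{EqRep}. On $\{|p|\leq T'\}$ it is close to $w(|p|)\Id$. So, for $g$ sufficiently near $g_0$, all the functions $p\mapsto\la P(p)\omega,\omega\ra$ are concave on this ball. By \eqref{EqMax} and Lemma~\ref{LemConvex}, $g$ is cone-regular.
\end{proof}

\section{Other radial costs: comparison with the unit sphere}\label{SecRadial}

Kim and McCann \cite[Example 3.9]{KM1} asked for conditions on $M$ and $f$ under which the cost $f(d)$ satisfies an MTW condition. The theorem of \cite{GGV} answers this for the single profile $f=-\log\cos^2$. Its hypothesis turns out to cover every increasing profile that works on the unit sphere.

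Let $(x,y)$ be a smooth pair at distance $s_0>0$. Choose a pair $(\bar x,\bar y)$ at the same distance in $S^{n+1}(1)$. Embed $T_xM$ linearly and isometrically in $T_{\bar x}S^{n+1}$, sending the direction of $y$ to that of $\bar y$. We denote by $\MTW^M_f$ and $\MTW^{\mathrm{sph}}_f$ the MTW tensors of $f(d)$ at these two pairs.

\begin{theorem}[Comparison]\label{ThCompare}
Let $M$ be cone-regular. Let $f$ be smooth near $s_0$, with $f'(s_0)>0$ and $f''(s_0)\neq0$. If $f(d)$ satisfies the weak MTW condition at $(\bar x,\bar y)$, then
\begin{equation}\label{EqCompare}
\MTW^M_f(\xi,\eta)\geq\MTW^{\mathrm{sph}}_f(\xi,\eta)\qquad\text{for all }\xi,\eta\in T_xM .
\end{equation}
In particular, the weak MTW condition, the strong MTW condition and nonnegative cross-curvature each pass from $(\bar x,\bar y)$ to $(x,y)$. Conversely, a manifold on which \eqref{EqCompare} holds for all such pairs and profiles is cone-regular.
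\end{theorem}

The squared distance on the sphere satisfies the strong MTW condition \cite{LoeperSphere} and has nonnegative cross-curvature \cite{KM2}. So both properties hold for $d^2$ at all smooth pairs of distinct points of a cone-regular manifold. The proof of the theorem uses the following property of the function $\Pi$ in \eqref{EqDefA}.

\begin{lemma}\label{LemCompose}
Let $M$ be cone-regular. Let $\sigma$ be a smooth positive function near $q_0\in T_xM$, with $q_0/\sigma(q_0)\in\Omega_x$ and $D^2\sigma(q_0)\leq0$. Then, for every $\xi$, the function $q\mapsto\la\Pi(\sigma(q),q)\xi,\xi\ra$ has nonnegative Hessian at $q_0$.
\end{lemma}

\begin{proof}
Set $p=q_0/\sigma(q_0)$. Convexity of $A$ along the segment $[0,p]\subset\Omega_x$ gives
\[
\partial_\sigma\Pi=A(p)-DA(p)[p]\leq A(0)=0 .
\]
The second derivative of $\Pi(\sigma(q),q)$ in a direction $\eta$ is the sum of $D^2\sigma[\eta,\eta]\,\partial_\sigma\Pi$ and the second derivative of $\Pi$ in the direction $(D\sigma[\eta],\eta)$. The first term is nonnegative by the above, and the second by Lemma~\ref{LemConvex}.
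\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThCompare}]
The coordinate associated with $f(d)$ is $q=f'(s)e$. Define $\sigma(q)=f'(s)\cot s>0$, so that $q/\sigma(q)=p$. Extending $S$ by zero on $\R e$, we get from \eqref{EqAS}
\begin{equation}\label{EqSplit}
H_{f(d)}(q)=-f''\,e\otimes e-f'S=\big[-\sigma\Id+(\sigma-f'')\,e\otimes e\big]+\Pi(\sigma(q),q).
\end{equation}
On the unit sphere $A=0$, so the bracket is the matrix $H_{f(d)}$ of the sphere. Let $\xi_0\in T_{\bar x}S^{n+1}$ be a unit vector orthogonal to $T_xM$. For $\eta\in T_xM$, the weak MTW condition on the sphere gives
\[
0\leq\MTW^{\mathrm{sph}}_f(\xi_0,\eta)=-D^2\sigma[\eta,\eta].
\]
Lemma~\ref{LemCompose} thus applies to the last term of \eqref{EqSplit}, and \eqref{EqCompare} follows.

For the converse take $f=-\log\cos$. By \eqref{EqWFR}, this cost satisfies the weak MTW condition on the sphere, and \eqref{EqCompare} says that $D^2A\geq0$ on $\Omega_x\setminus\{0\}$. We conclude by continuity and Lemma~\ref{LemConvex}.
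\end{proof}

The same decomposition describes what happens when the metric is rescaled, or equivalently when the length scale of WFR is changed.

\begin{corollary}\label{CorSym}
\leavevmode
\begin{itemize}
\item[(i)] A closed locally symmetric space is cone-regular if and only if the minimum of its sectional curvature belongs to $\{1\}\cup[4,\infty)$.
\item[(ii)] Give $\mathbb CP^2$ the Fubini--Study metric with curvature in $[m^2,4m^2]$, where $m<2$ is sufficiently close to $2$. Then the WFR cost satisfies the strong MTW condition at every smooth pair, but the weak MTW condition fails on the cone.
\end{itemize}
\end{corollary}

\begin{proof}
(i) If a locally symmetric space is cone-regular, Proposition~\ref{PropODE} gives $K\geq0$ and $K^2\geq3K$. So all the eigenvalues of its Jacobi operators lie in $\{1\}\cup[4,\infty)$.

For the converse, Proposition~\ref{PropModels} and Theorem~\ref{ThOpen} cover constant curvature and minimum curvature $1$. It remains to treat $g=g_1/m^2$, where $m\geq2$ and $g_1$ is covered by a projective model. Identify the tangent spaces for $g$ and $g_1$ isometrically by scaling. A smooth pair at $g$-distance $s$ has $g_1$-distance $ms<\pi/2$, and $S_g=mS_{g_1}$. Hence \eqref{EqAS} and \eqref{Eqw} give
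\begin{equation}\label{EqScale}
\la A_g(p)\xi,\xi\ra=\frac{|p\wedge\xi|^2}{w_m(|p|)}+\la\Pi_{g_1}(\sigma_m(p),mp)\xi,\xi\ra,
\end{equation}
where $\sigma_m(p)=mt\cot ms=1-|p|^2/w_m(|p|)>0$. The function $w_m(|p|)$ is positive and concave for $|p|<\tan(\pi/2m)$, by Lemma~\ref{LemW} and because $w_2\equiv1$. As in \eqref{EqMax}, the first term of \eqref{EqScale} is then convex, and $\sigma_m$ is concave. The second term is locally convex by Proposition~\ref{PropModels} and Lemma~\ref{LemCompose}.

(ii) Formula \eqref{EqScale} also holds for $1<m<2$. For $m$ near $2$, the set $\Omega_x$ lies in the ball $\{|p|\leq2\}$, on which $w_m(|p|)\to1$ in $C^2$ as $m\to2$. So $\sigma_m$ is $C^2$-close to $1-|p|^2$ and remains concave, and the second term of \eqref{EqScale} remains locally convex. For orthonormal $\xi,\eta$, the second derivative of the first term in the direction $\eta$ tends uniformly to $2$. By \eqref{EqWFR}, the cost $c$ satisfies the strong MTW condition. By (i), the manifold is not cone-regular.
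\end{proof}

\section{Summary and future directions}

The weak MTW condition on the cone behaves differently on the two sides of curvature $4$. Up to that value, it selects five families of symmetric spaces, which are the equality cases of a lower bound for the mean scalar curvature. Beyond it, the condition holds on open sets of metrics. It is strictly stronger than the weak MTW condition for the WFR cost, and it is equivalent to a comparison with the unit sphere for a whole class of radial costs.

We do not know whether the models and their quotients are the only cone-regular manifolds with $\mscal<4n(n-1)$. This is true for surfaces by Corollary~\ref{CorGap}(i). In general, Corollary~\ref{CorGap}(iii) and Lemma~\ref{LemKernel} show that every geodesic of such a manifold is closed and carries a parallel normal field of curvature $1$. The question is thus an instance of spherical rank rigidity under a lower curvature bound, on which partial results are obtained in \cite{SSS}. Inequality \eqref{EqODE} is an additional tool in this instance. It would also be useful to know whether every closed manifold of positive curvature and nonnegative cross-curvature becomes cone-regular after a sufficient contraction of its metric.

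\end{document}
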